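# Scaling Energy Games

Claude

*Autonomous unpublished manuscript*

## Complete for co-(d−1)-NEXPTIME in Every Dimension d

**Abstract.** We study two-player energy games with reachability objective in which a move multiplies each resource by a positive rational, rounds down, and adds an integer. They are Galois energy games in the sense of Lemke and Bisping. For every fixed dimension $d\ge1$, we prove that their known initial credit problem is co-$(d-1)$-NEXPTIME-complete. With the dimension as part of the input, it is Tower-complete. The lower bounds need only a fixed finite set of update functions. Hence the running time stated for general Galois energy games, which would be singly exponential on these instances, cannot be met by any algorithm for $d\ge3$. The hardness proof uses Baker's theorem on linear forms in logarithms to store a counter machine and a truth assignment in the same two resources.

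## 1 Introduction

Lemke and Bisping [7] solve reachability energy games with one fixed-point algorithm, which works whenever updates have Galois adjoints. Their complexity analysis rests on a vector $e_{worst}$, obtained by undoing fewer updates than the game has positions. This vector is meant to bound every budget that the algorithm encounters. It does not, once resources can shrink by a factor:

```
 Coffee += 1, Heat /= 2
      ↺
    Brew ──Heat -= 1──▶ ∘ ──Coffee /= 2──▶ ⋯ ──Coffee /= 2──▶ ∘ ──Coffee -= 1──▶ ✓
                          └─────────── n times ────────────┘
```
**Figure 1.** The corridor game. Division rounds down.

**Example 1.** In Figure 1, each unit of coffee brewed costs the boiler half of its heat, and the boiler must not go cold. The pot then passes $n$ offices, and half of its content disappears at each. One unit has to arrive.

The pot must leave with $2^n$ units. So the minimal budgets of coffee and heat are $(c,\,2^{2^n-c})$ for $0\le c\le 2^n$. The entries of $e_{worst}$ are only $2^{O(n)}$.

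Large budgets slow down an algorithm that lists them, but they need not make the winner hard to determine. We therefore ask how fast *any* algorithm can be. We keep the additions and multiplications of [7], allow rounded division, and drop the updates by which one resource bounds another.

The neighboring models are well understood. With *vector addition* alone, the problem is 2-EXPTIME-complete, and pseudo-polynomial in fixed dimension [3]. (The former already conflicts with the bound of [7] in unbounded dimension.) For one player, *increasing* affine updates leave coverability in EXPSPACE [2], while *resets* make it non-elementary with three counters [12, 14]. Ésik et al. [4] treat component-wise piecewise affine updates. They prove one-player reachability decidable for integer slopes, and undecidable in dimension four if slopes below one act without rounding. To our knowledge, the complexity of rounded scaling has not been determined.

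We determine it in every dimension. The upper bound adapts Rackoff's argument [10]. The main work is the lower bound, which has no spare resources for storing a computation.

**Contributions**

- Section 2 defines *scaling energy games* and states the classification.
- Section 3 gives a *valid replacement for $e_{worst}$* for component-wise updates and derives the upper bound.
- Section 4 proves the *matching lower bound* in every dimension.
- Section 5 draws consequences for the *algorithm of [7]* and for unbounded dimension.

## 2 Scaling Energy Games

### 2.1 Games and Budgets

**Definition 2 (Energy game [7]).** An *energy game* over $\mathbb N^d$ has a finite set $G$ of positions, each owned by the attacker or the defender. Its edges $g\xrightarrow{u}g'$ carry partial functions $u:\mathbb N^d\to\mathbb N^d$. The owner of the current position picks an edge, and its update is applied to the current energy. The attacker wins a play if it reaches a defender position without successors and the energy is defined throughout. The defender wins all other plays.

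We write $\mathsf{Win}_a(g)$ for the set of energies with which the attacker can force a win from $g$. The *known initial credit problem* asks whether a given $e_0$ lies in $\mathsf{Win}_a(g_0)$. Energies are ordered component-wise. A game is *Galois* if every update $u$ is monotonic, has an upward-closed domain, and has a computable adjoint $u^\circlearrowleft(e')=\min\{e\mid e'\le u(e)\}$.

**Definition 3 (Scaling energy game).** A *scaling function* is a map $f(x)=\lfloor\rho x\rfloor+c$ with $\rho\in\mathbb Q_{>0}$ and $c\in\mathbb Z$, defined where its value is non-negative. A game is *component-wise* if each update has the form $u(e)=(f_1(e_1),\dots,f_d(e_d))$. It is a *scaling energy game* if all $f_i$ are scaling functions.

These games are Galois, with $f^\circlearrowleft(y)=\lceil\max(y-c,0)/\rho\rceil$.

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-NEXPTIME is nondeterministic time $\exp_k(n^{O(1)})$, so 0-NEXPTIME is NP.

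**Theorem 4 (Complexity of scaling energy games).** *For every $d\ge1$, the known initial credit problem for $d$-dimensional scaling energy games is co-$(d-1)$-NEXPTIME-complete under polynomial-time reductions. Membership holds with all numbers in binary. Hardness holds for initial credit zero and a finite set of scaling functions that does not depend on $d$.*

### 2.2 Games as Programs

We describe games by programs. The commands `x += c`, `x -= c`, `x *= ρ` and `x /= ρ` are edges, and they round down. In `loop P`, the attacker decides before each iteration whether to continue. The end of a program is a defender position without successors.

At `assert P`, the defender either lets the play continue or diverts it into a fresh copy of the program `P`, at whose end the attacker wins. The assertion *holds* if the attacker wins this copy from the current energy.

A *run* of a program is a terminating execution on which all updates are defined and all assertions hold. A winning attacker never reaches a failing assertion. If a program has no defender choices besides assertions, he wins it exactly if it has a run. This applies to all our assertion bodies.

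## 3 Deciding Scaling Energy Games

### 3.1 Bounding Minimal Budgets

Let $\Gamma$ be a non-decreasing function such that a component holding at least $\Gamma(t)$ stays defined along any $t$ moves. The vector $e_{worst}$ corresponds to one application of $\Gamma$. A correct bound nests $d$ of them:
$$T_0=|G|,\qquad T_{j+1}=T_j+|G|\cdot\Gamma(T_j)^{j+1}.$$
The *rank* of a winning configuration is the least number of moves within which the attacker can force a win. It is finite because the game is finitely branching. The next lemma is Rackoff's argument [10, 3], with a conclusion in the style of the thin vectors of [6, 13].

**Lemma 5.** *In a component-wise Galois energy game over $\mathbb N^d$:*

1. *Every winning configuration has rank at most $T_d$.*
2. *Let $t\in\mathbb N\cup\{\infty\}$, and let $e$ be minimal such that $(g,e)$ is winning with rank at most $t$. For $0\le j<d$, the $(j+1)$-th smallest entry of $e$ is at most $\Gamma(T_j)$.*

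*Proof.* Let $\mathcal G_I$ be the game that keeps only the components in $I$. Dropping components preserves wins and does not increase ranks. We show by induction that ranks in $\mathcal G_I$ are at most $T_{|I|}$.

A configuration of rank $r+1$ has a successor of rank $r$, so the ranks that occur form an initial segment of $\mathbb N$. This settles $I=\varnothing$. Now let $|I|=j+1$. If a winning configuration has an entry $e_i\ge\Gamma(T_j)$, then a fastest strategy of $\mathcal G_{I\setminus\{i\}}$ wins from it within $T_j$ moves. At most $|G|\,\Gamma(T_j)^{j+1}$ configurations have no such entry, so at most that many ranks exceed $T_j$. This proves (1).

For (2), let $I$ index the $j$ smallest entries of $e$. The attacker wins $\mathcal G_I$ within $\min(t,T_j)$ moves. The same strategy wins the full game if all other entries are replaced by $\Gamma(T_j)$. By minimality of $e$, they cannot all exceed $\Gamma(T_j)$. ∎

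### 3.2 Certificates for the Defender

**Proposition 6.** *For fixed $d$, the problem of Theorem 4 is in co-$(d-1)$-NEXPTIME.*

*Proof.* On an input of length $N$, we have $f^\circlearrowleft(y)\le2^N(y+2^N)\le 2^{3N}y$ for $y\ge1$. So we may take $\Gamma(t)=2^{3Nt}$, which gives $T_j\le\exp_j(N^{O(1)})$.

A minimal budget is determined by the index of a largest entry together with the other $d-1$ entries. By Lemma 5, each position has at most $d(\Gamma(T_{d-2})+1)^{d-1}$ minimal budgets, or at most one if $d=1$. Their entries have at most $3NT_{d-1}+1$ bits. All minimal budgets thus fit into $\exp_{d-1}(N^{O(1)})$ bits.

To certify $e_0\notin\mathsf{Win}_a(g_0)$, guess finite sets $F(g)$ of this total size. Check that $e_0\notin{\uparrow}F(g_0)$, and that
$$\bigcup_{g\xrightarrow{u}g'}{\uparrow}u^\circlearrowleft(F(g'))\subseteq{\uparrow}F(g)\qquad\text{and}\qquad\bigcap_{g\xrightarrow{u}g'}{\uparrow}u^\circlearrowleft(F(g'))\subseteq{\uparrow}F(g)$$
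hold at attacker and defender positions, respectively. The inclusions imply $\mathsf{Win}_a(g)\subseteq{\uparrow}F(g)$ by induction on rank, and the minimal budgets satisfy them.

Each coordinate of a minimal element of the intersection is zero or occurs in some $u^\circlearrowleft(F(g'))$. For fixed $d$, the check therefore takes time polynomial in the size of the input and the guess. ∎

## 4 Hard Instances of Scaling Energy Games

We reduce from unsatisfiability of 3-CNF formulas. We write a literal as $(v,s)$ if it is *false* exactly when variable $v$ has value $s\in\{0,1\}$.

The attacker tries to raise a resource past all truth assignments, and a satisfying assignment blocks him. Etessami et al. [5, Proposition 2.1] use this principle for least fixed points of monotone functions given by circuits. Here it has to be realized by scaling alone.

### 4.1 One Resource

**Proposition 7.** *The problem is coNP-hard for $d=1$.*

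*Proof.* Let the variables be $0,\dots,V-1$. The map $h_s(i)=2\lfloor(i+s)/2\rfloor+1-s$ adds one if $i\equiv s\pmod2$ and fixes $i$ otherwise. So the monotonic map
$$y\mapsto2^v\,h_s(\lfloor y/2^v\rfloor)$$
increases $y$ exactly if bit $v$ of $y$ is $s$. It is computed by $O(v+1)$ halvings, doublings and increments.

Start with $y=0$. In each round, the attacker picks a clause, the defender picks one of its literals $(v,s)$, and this map is applied. Between rounds, the attacker may leave through $V$ halvings and a decrement, which wins exactly if $y\ge2^V$.

If the formula is unsatisfiable, he always picks a clause falsified by the bits of $y$, and $y$ grows. If $y^*<2^V$ encodes a satisfying assignment, the defender picks literals true under $y^*$. Monotonicity then keeps $y\le y^*$. ∎

From now on, $d\ge2$, and the formula has $(d-1)$-fold exponential size. Only two resources, $x$ and $y$, will be large enough to hold the number of a variable. They must hold the assignment, compute a literal from a clause number, and look up its value.

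We keep $x$ proportional to $1/\lambda$ and $y$ proportional to $\lambda$, for a rational $\lambda$ that stays within a constant factor of one. The prime exponents of $\lambda$ serve as counters, as in Minsky's encoding [9]. Lower bounds on both $x$ and $y$ force $\lambda$ to be very close to one, and the following result turns this into an exact zero test.

Put $(p_0,\dots,p_4)=(2,11,3,5,7)$.

**Lemma 8 (Baker [1, Theorem 3.1]).** *There is an integer $C\ge1$ such that, for all $A\ge2$ and all nonzero $a\in\mathbb Z^5$ with $|a_i|\le A$,*
$$\bigl|\,p_0^{a_0}\cdots p_4^{a_4}-1\,\bigr|\ge A^{-C}.$$

The cited theorem gives such a bound for $\Lambda=\sum a_i\log p_i\neq0$. Our form follows from $|e^\Lambda-1|\ge\min(|\Lambda|,1)/2$.

### 4.2 Large Numbers

Fix the constants $R=22$, $D=C+2$ and $Q=DR^3$. Let $n$ be a positive multiple of $D$, and put $B_0=n$ and $B_{i+1}=Q^{B_i}$. Every $B_i$ is a multiple of $D$.

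We use resources $z_0,\dots,z_d$, of which $z_0$ will later be stored in the positions. As in [8, 14], we pair programs that produce large numbers with programs that consume them. Below, $i\ge1$ and $\theta\in\{0,1/D\}$. Adding or subtracting $n$ abbreviates $n$ unit steps.

```
Spend_0 :  z_0 -= n
Spend_i :  loop (z_{i-1} += 1, z_i /= Q);  z_i -= 1;  z_i /= Q;  Spend_{i-1}

Low_i(θ):  loop (z_{i-1} += 2, z_i /= Q);  z_i -= 1;  z_{i-1} /= (2-θ);  Spend_{i-1}

Fill_0  :  z_0 += n
Fill_i  :  Fill_{i-1};  z_i += 1;  loop (z_{i-1} -= 1, z_i *= Q);  assert Low_i(0)
```

**Lemma 9.**

1. *Let $z_0=\dots=z_{i-1}=0$. Then $\mathsf{Spend}_i$ has a run exactly if $z_i\ge B_i$. If $z_i=B_i$, or if $i\ge1$ and $z_i<QB_i$, every run ends with $z_0=\dots=z_i=0$.*
2. *Let $z_0=\dots=z_{i-2}=0$, $z_{i-1}=j$ and $z_iQ^j<QB_i$. If $\mathsf{Low}_i(\theta)$ has a run, then $j\le\theta B_{i-1}$. The converse holds if $z_iQ^j\ge B_i$.*
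3. *Let $z_0=\dots=z_i=0$. Then $\mathsf{Fill}_i$ has a run, and the net effect of every run is to set $z_i=B_i$.*

*Proof.* (1) The case $i=0$ is immediate. For $i\ge1$, suppose the loop is taken $h$ times. The decrement requires that initially $z_i\ge Q^h$. By induction, $\mathsf{Spend}_{i-1}$ has a run exactly if $h\ge B_{i-1}$. A suitable $h$ thus exists exactly if $z_i\ge B_i$.

If $z_i<QB_i$, then $h=B_{i-1}$ is forced. The loop leaves $z_i<Q$, and the next division clears it. The lower resources are cleared by induction.

(2) The decrement allows at most $B_{i-1}-j$ iterations, and it allows that many if $z_iQ^j\ge B_i$ and $j\le B_{i-1}$. They give $z_{i-1}=2B_{i-1}-j$. By (1), the remainder has a run exactly if the loop ends with $z_{i-1}\ge(2-\theta)B_{i-1}$.

(3) By induction, $z_iQ^{z_{i-1}}=B_i$ throughout the loop. By (2), the assertion holds exactly when $z_{i-1}=0$. ∎

Write $z=z_{d-2}$, $x=z_{d-1}$, $y=z_d$, and
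$$L=B_{d-2},\qquad E=Q^{L/D},\qquad X=B_{d-1}=E^D,\qquad Y=B_d=Q^X.$$
An energy is *clean* if $z_0=\dots=z_{d-2}=0$. In the next programs, $\mu,\nu$ are positive integers, $h\in\{0,2\}$, and $f$ is a composition of total scaling functions.

```
Test(μ,ν) :  x *= μ;  y *= ν;  Spend_{d-1};  Spend_d

Shift(h,f):  loop (z += 1, x /= Q, y /= Q);
             assert Low_{d-1}(1/D);  assert (z *= D; Spend_{d-2});
             x += h;  y := f(y);
             loop (z -= 1, x *= Q, y *= Q);  assert Low_{d-1}(0)
```

**Lemma 10.** *Start from a clean energy.*

1. *If $\mu x<QX$, then $\mathsf{Test}(\mu,\nu)$ has a run exactly if $\mu x\ge X$ and $\nu y\ge Y$.*
2. *If $X\le x\le4RX$, then $\mathsf{Shift}(h,f)$ has a run. Every run ends clean, with the values $x'=E(\lfloor x/E\rfloor+h)$ and $y'=E\,f(\lfloor y/E\rfloor)$.*

*Proof.* For (1), apply Lemma 9(1) twice, noting that the first call clears $x$.

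For (2), after $j$ iterations of the first loop we have $xQ^j<QX$, and also $xQ^j\ge X$ if $j\le L$. By Lemma 9, the two assertions hold together exactly if $j=L/D$. At that point, $x$ and $y$ have been divided by $E$. During the second loop, $xQ^z=x'\in[X,QX)$, so the last assertion holds exactly if $z=0$. ∎

Whenever Lemmas 9 and 10 provide a run, it can be chosen with $z_0\le2n$ throughout, including inside its assertions, provided this holds initially. It suffices to take the loop of $\mathsf{Spend}_i$ exactly $B_{i-1}$ times.

### 4.3 Numbers as Truth Assignments

For $v\ge0$, let $b_v=\lceil v\log_211\rceil$ and $\lambda_v=11^v/2^{b_v}$. For $v\ge1$, this is the only number of the form $11^v2^a$ in $[1/2,1]$. Each $m\in\mathbb N$ encodes an assignment to the variables $v\ge1$:
$$\alpha_m(v)=\begin{cases}0&\text{if }m\lambda_v\bmod8\in[0,4),\\1&\text{otherwise.}\end{cases}$$
Multiplying by $\lambda_v$ thus exposes variable $v$ while hardly changing the magnitude of $m$. To read it, we use the monotonic functions
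$$r_s(i)=8\left\lfloor\frac{i+1+4s}{8}\right\rfloor+5-4s\qquad(s\in\{0,1\}),$$
which satisfy $r_s(i)\le i+6$. The second part of the next lemma follows the argument by which parity sequences of the $3x+1$ map are prescribed [15].

**Lemma 11.**

1. *If $\alpha_m(v)=s$, then $r_s(\lfloor m\lambda_v\rfloor-1)\ge m\lambda_v+1$.*
2. *Let $\beta:\{1,\dots,V\}\to\{0,1\}$. Among any $2^{4V+3}$ consecutive naturals there is an $m^*$ such that $r_s(\lfloor m^*\lambda_v\rfloor)<m^*\lambda_v$ for all $v\le V$ and $s\ne\beta(v)$.*

*Proof.* (1) Write $m\lambda_v=8\kappa+4s+\tau$ with $\kappa\in\mathbb N$ and $0\le\tau<4$. The left-hand side is at least $r_s(8\kappa+4s-1)=8\kappa+4s+5$.

(2) We arrange $m^*\lambda_v\bmod8\in4\beta(v)+(1,3)$ for $v=1,\dots,V$ in turn. Adding $i\cdot2^{b_{v-1}+3}$ to $m^*$ preserves the earlier conditions and changes $m^*\lambda_v$ by $8i\cdot11^v/2^{b_v-b_{v-1}}$. As $11^v$ is odd, these changes run through all multiples of $8/2^{b_v-b_{v-1}}$ modulo 8. This spacing is at most one, because $b_v-b_{v-1}\ge3$. So the interval can be hit.

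All conditions depend only on $m^*$ modulo $2^{b_V+3}$, and $b_V\le4V$. Hence $m^*$ can be placed in the given range.

For $s\ne\beta(v)$, write $m^*\lambda_v=8\kappa+4-4s+\tau$ with $1<\tau<3$. Then
$$r_s(\lfloor m^*\lambda_v\rfloor)\le r_s(8\kappa+6-4s)=8\kappa+5-4s<m^*\lambda_v.\qquad∎$$

### 4.4 The Game

A counter machine has increments, and tests that branch on whether a counter is zero and decrement it if it is not. The following lemma is standard, and the appendix recalls its proof.

**Lemma 12.** *Let $d\ge2$ and $\mathcal L\in(d-1)$-NEXPTIME. There is a polynomial $q$ such that the following holds for every word $w$, with $V=\exp_{d-1}(q(|w|))$.*

- *There is a 3-CNF formula $\varphi$ over the variables $1,\dots,V$, with clauses numbered below $V$, that is satisfiable exactly if $w\in\mathcal L$. Unused numbers count as names of the first clause.*
- *One can compute in polynomial time deterministic machines $M_1,M_2,M_3$ with four counters. Started on $(j,0,0,0)$, the machine $M_\ell$ halts in state $s$ with counters $(v,0,0,0)$, where $(v,s)$ is the $\ell$-th literal of clause $j$. On actual clause numbers it takes at most $V$ steps.*

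Choose $n=D(q(|w|)+c_0)$ for a sufficiently large absolute constant $c_0$. By induction, $B_i/D\ge\exp_i(n/D)$, so $E\ge\exp_{d-1}(n/D)\ge2^{c_0}V$. This gives
$$E\ge20RV,\qquad \frac{2E}{X}<(6RE)^{-C},\qquad(2^{4V+3}+12R)\,E\le\frac YX.\tag{1}$$
The second inequality uses $X=E^{C+2}$ and implies $2E\le X$. The third follows from the first, because its left-hand side is at most $2^{X+1}X\le Q^X/X$.

For $\rho\in\{p_i,1/p_i\mid0\le i\le4\}$ and $J\subseteq\{1,\dots,4\}$, define:

```
Step(ρ)  :  x /= ρ;  x -= 1;  y *= ρ;  assert Test(R,R)

Count(ρ) :  Step(ρ);  loop (attacker picks Step(2) or Step(1/2))

Return(J):  loop (attacker picks Step(2), Step(1/2), or Step(1/p_i) with i ∈ J);
            assert Test(1,1)
```

We translate a counter machine instruction by instruction. An increment of counter $i$ becomes $\mathsf{Count}(p_i)$. At a test of counter $i$, the attacker picks the branch:

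- The zero branch is `assert Return({1,…,4} \ {i})`.
- The other branch is `Count(1/p_i); assert Return({1,…,4})`.

The game starts with all resources at zero and is given by `Main`.

```
Main :  Fill_d;  loop Round;  y /= 2;  Spend_d

Round:  1  Fill_{d-1};  Shift(2, i ↦ i+1)
        2  loop Count(p_1)
        3  defender picks ℓ ∈ {1,2,3}
        4  translation of M_ℓ, ending in a state s ∈ {0,1}
        5  assert Test(1,2);  Shift(0, r_s)
        6  Return({1});  Spend_{d-1}
```

### 4.5 Correctness

At any point of a round, let $t$ be the number of calls of $\mathsf{Step}$ made in this round. Let $a_i$ be the number of calls $\mathsf{Step}(p_i)$ minus the number of calls $\mathsf{Step}(1/p_i)$ among them. Put
$$\lambda=p_0^{a_0}\cdots p_4^{a_4},\qquad\xi=x\lambda,\qquad\eta=y/\lambda.$$
These quantities appear only in the analysis. With primes denoting the values after a step,
$$\xi-2\lambda'\le\xi'\le\xi-\lambda',\qquad\eta-1/\lambda'\le\eta'\le\eta.\tag{2}$$

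Suppose a round starts with $z_0=\dots=z_{d-1}=0$ and $y=y_0$. By Lemmas 9 and 10, line 1 can be completed, and it always ends clean with
$$\lambda=1,\qquad\xi=X+2E,\qquad\eta=Em,\qquad\text{where }m=\lfloor y_0/E\rfloor+1.\tag{3}$$
The first round starts in this way with $y_0=Y$. From such an energy, the last two commands of `Main` have a run exactly if $y_0\ge2Y$.

**Lemma 13.** *If $\varphi$ is unsatisfiable, the attacker wins while keeping $z_0\le2n$.*

*Proof.* Let $y_0\ge Y$. We show that the attacker can complete the round with all assertions holding, all lower resources zero, and $y\ge Em>y_0$. Finitely many rounds then give $y\ge2Y$. As $E$ divides $Y$, we have $Em\ge Y+E$.

In line 2, he counts up to the number of a clause falsified by $\alpha_m$. In line 4, he follows the machine truthfully. In every $\mathsf{Return}$, he decrements the counters $a_1,\dots,a_4$ to zero. After each increment or decrement, he brings $\lambda$ back into $(1/2,1]$ by at most four steps with factor $2$ or $1/2$. Thus $1/R<\lambda\le R/2$ at all times, and every $\mathsf{Return}$ ends with $\lambda=1$.

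There are at most $4V$ counter operations, even if the defender diverts the play into a $\mathsf{Return}$. So $t\le20V$. By (1) and (2), all steps together lower each of $\xi$ and $\eta$ by at most $20RV\le E$. The shift in line 5 lowers $\xi$ by less than $E$. Hence $X\le\xi\le2X$ throughout, and $\eta\ge Em-E\ge Y$ before that shift.

At line 5, we have $\lambda=\lambda_v$ and $\alpha_m(v)=s$, whichever literal the defender chose. Since $y\ge(Em-E)\lambda_v$, we get $\lfloor y/E\rfloor\ge\lfloor m\lambda_v\rfloor-1$. By Lemma 11(1), the shift gives $y\ge E(m\lambda_v+1)$, and so $\eta\ge Em+E$. Therefore $\eta\ge Em$ for the rest of the round.

These bounds give $0<x\le2RX$, so every step is defined and Lemma 10(1) applies. Because $\xi\ge X$ and $\eta\ge Y$, an assertion $\mathsf{Test}(\mu,\nu)$ holds whenever $1/\nu\le\lambda\le\mu$. This covers every test that occurs. In line 5, it also gives $x\ge X$, as Lemma 10(2) requires. Finally, $\mathsf{Spend}_{d-1}$ clears $x$, and $y=\eta\ge Em$. The bound on $z_0$ was noted after Lemma 10. ∎

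**Lemma 14.** *If $\varphi$ is satisfiable, the attacker does not win.*

*Proof.* Let $\beta$ satisfy $\varphi$. Take $m^*$ from Lemma 11(2) with $Y/E<m^*\le Y/E+2^{4V+3}$. By (1),
$$Y<Em^*<Em^*+12RE\le Y(1+1/X)\le2Y.\tag{4}$$
Let the defender pick, in line 3, a literal of clause $a_1$ that is true under $\beta$. Consider a round that starts with the lower resources zero and $y_0<Em^*$. We show that every run of this round ends in the same situation. Then `Main` cannot be completed.

A *trace* is an execution from the start of the round on which all updates are defined and all assertions passed so far hold. It may end inside the body of an assertion $\mathsf{Return}(J)$.

*Step 1: The resources stay in range.* On every trace, after line 1, after each completed $\mathsf{Step}$, and after line 5, the energy is clean and
$$\lambda\ge\frac1{2R},\qquad\xi\le X+2E-\frac t{2R},\qquad\eta\le Em^*+12RE.\tag{5}$$
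Before line 5, even $\eta\le Em^*$ holds.

This is true after line 1 by (3), as $m\le m^*$. Note that (5) implies $x\le4RX$. The updates of a further step therefore give $x\le2R^2X$, so $Rx<QX$ and Lemma 10(1) applies to its assertion. That assertion yields $Ry\ge Y$. Since $\eta$ has not increased, (4) gives $\lambda=y/\eta\ge1/(2R)$. The bound on $\xi$ now follows from (2).

In line 5, the test gives $x\ge X$, so Lemma 10(2) applies. The shift does not increase $x$, and it increases $y$ by at most $6E$. Thus it increases $\eta$ by at most $12RE$.

*Step 2: Returns are exact.* Suppose a trace completes some $\mathsf{Return}(J)$. Its final test gives $x\ge X$ and $y\ge Y$. By (4) and (5),
$$1-1/X\le y/\eta=\lambda=\xi/x\le1+2E/X.$$
It follows that $X-1\le x\lambda\le X+2E-t/(2R)$. Hence $t\le2R(2E+1)<6RE$, and so $|a_i|<6RE$ for all $i$. But $|\lambda-1|<(6RE)^{-C}$ by (1). Lemma 8 forces $a_0=\dots=a_4=0$.

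*Step 3: The simulation is faithful.* If an assertion $\mathsf{Return}(J)$ holds on a trace, a run of its body extends that trace. Among $a_1,\dots,a_4$, this run changes only those indexed by $J$, and it only decreases them. By Step 2, at the assertion we had $a_i\ge0$ for $i\in J$ and $a_i=0$ for the other counters.

So the attacker takes the correct branch at every test. Line 4 ends with $(a_1,\dots,a_4)=(v,0,0,0)$, where $(v,s)$ is the defender's literal. In particular, $s\ne\beta(v)$.

*Step 4: The assignment blocks the attacker.* On a run of the whole round, Step 2 applies to line 6. Thus $t<6RE$ already holds in line 5. The test there gives
$$\lambda\le1+2E/X\qquad\text{and}\qquad2\lambda\ge1-1/X.$$
By (1) and Lemma 8, applied to $\lambda$ and to $2\lambda$, neither $\lambda>1$ nor $2\lambda<1$ is possible. So $\lambda=\lambda_v$ and $y\le Em^*\lambda_v$.

By monotonicity of $r_s$ and Lemma 11(2), the shift leaves $y<Em^*\lambda_v$, that is, $\eta<Em^*$. Line 6 does not increase $\eta$ and ends with $\lambda=1$. Hence $y<Em^*$. Since $x<QX$, the final $\mathsf{Spend}_{d-1}$ clears the lower resources. ∎

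*Proof of Theorem 4.* Propositions 6 and 7 give membership and the case $d=1$.

For $d\ge2$, store $z_0\in\{0,\dots,2n\}$ in the position, and let the attacker lose if it leaves this range. This can only hurt the attacker, and it does not affect the strategy of Lemma 13. By Lemmas 13 and 14, he wins the resulting $d$-dimensional game from energy zero exactly if $w\notin\mathcal L$.

The game is computable in time polynomial in $d$, $n$ and the sizes of the $M_\ell$. Its scaling functions come from a finite set that depends only on the absolute constant $C$. ∎

## 5 Complexity of the Generic Algorithm

For a fixed finite set of scaling functions, the entries of $e_{worst}$ are $2^{O(|G|)}$. The complexity theorem of [7, Section 5] would then give running time $2^{O(d|G|)}$. For $d\ge3$, Theorem 4 makes the problem 2-EXPTIME-hard, so the time hierarchy theorem rules out this bound for every algorithm.

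The algorithm of [7] remains correct on these games, and we can determine its actual cost.

**Corollary 15.** *For fixed $d$, the algorithm of [7] solves scaling energy games of size $N$ in time $\exp_d(N^{O(1)})$ and space $\exp_{d-1}(N^{O(1)})$. It needs $\exp_d(N^{\Omega(1)})$ iterations on some single-player instances. A deterministic decision procedure with running time $\exp_{d-1}(N^{O(1)})$ exists if and only if $(d-1)$-EXPTIME $=(d-1)$-NEXPTIME.*

*Proof.* After $t+1$ iterations, the algorithm holds the minimal budgets of rank at most $t$. By Lemma 5, it stops within $T_d+2$ iterations, and all these sets obey the size bound from Proposition 6. When the successors of a defender position are processed one at a time, as in [7], an iteration takes time polynomial in this size.

For the lower bound, take `loop (z_d += 1); Spend_d`, with $z_0$ stored in the position. By Lemma 9(1), energy zero is winning and has rank at least $B_d\ge\exp_d(n)$. The last claim follows from completeness. ∎

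**Corollary 16.** *With $d$ as part of the input, the known initial credit problem for scaling energy games is Tower-complete under elementary reductions.*

*Proof.* The bounds of Lemma 5 are at most $\exp_{O(d)}(N)$, which gives membership. A language in Tower [11] has a complement accepted in time $\exp_{d-1}(|w|+1)$, for some $d\ge2$ elementary in $|w|$. Lemma 12 is uniform in $d$, as the appendix shows, and so is our construction. ∎

**Remark 17.** The hardness is due to factors below one. If all factors are at least one and all offsets have absolute value at most $W$, Lemma 5 applies with $\Gamma(t)=Wt$. In fixed dimension, the algorithm then runs in time polynomial in $N$ and $W$.

Table 1 places the result between its neighbors.

| Updates | Fixed dimension $d$ | Dimension in the input |
|---|---|---|
| Addition [3] | pseudo-polynomial | 2-EXPTIME-complete |
| **Addition and rounded scaling** | **co-$(d-1)$-NEXPTIME-complete** | **Tower-complete** |
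| Addition and resets, one player [12, 14] | $\mathbf F_d$-complete for $d\ge3$ | Ackermann-complete |

**Table 1.** Known initial credit with reachability objective.

## 6 Conclusion

We classified the known initial credit problem for scaling energy games in every dimension. One resource gives coNP, and each further resource adds exactly one exponential, although no update lets one resource read another. Any complexity bound for all Galois energy games must allow for this growth. For component-wise updates, Lemma 5 supplies such a bound.

Our hardness proof uses the defender and, for $d\ge2$, several prime factors. It leaves open the exact complexity for a single player, and for games in dimension at least two whose only factors are $1$, $2$ and $1/2$.

## References

1. A. Baker. *Transcendental Number Theory*. Cambridge University Press, 1975.
2. R. Bonnet, A. Finkel, M. Praveen. Extending the Rackoff technique to affine nets. FSTTCS 2012.
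3. J.-B. Courtois, S. Schmitz. Alternating vector addition systems with states. MFCS 2014.
4. Z. Ésik, U. Fahrenberg, A. Legay, K. Quaas. Kleene algebras and semimodules for energy problems. ATVA 2013. arXiv:1307.0635.
5. K. Etessami, C. Papadimitriou, A. Rubinstein, M. Yannakakis. Tarski's theorem, supermodular games, and the complexity of equilibria. ITCS 2020. arXiv:1909.03210.
6. M. Künnemann, F. Mazowiecki, L. Schütze, H. Sinclair-Banks, K. Węgrzycki. Coverability in VASS revisited: Improving Rackoff's bound to obtain conditional optimality. ICALP 2023. arXiv:2305.01581.
7. C. Lemke, B. Bisping. Galois energy games: To solve all kinds of quantitative reachability problems. arXiv:2505.14691, May 2025.
8. R. Lipton. The reachability problem requires exponential space. Technical Report 62, Yale University, 1976.
9. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
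10. C. Rackoff. The covering and boundedness problems for vector addition systems. *Theoretical Computer Science* 6, 1978.
11. S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory* 8, 2016.
12. S. Schmitz. The parametric complexity of lossy counter machines. ICALP 2019.
13. S. Schmitz, L. Schütze. On the length of strongly monotone descending chains over $\mathbb N^d$. ICALP 2024. arXiv:2310.02847.
14. Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. MFCS 2010.
15. R. Terras. A stopping time problem on the positive integers. *Acta Arithmetica* 30, 1976.

## Appendix

*Proof of Lemma 12.* Let a nondeterministic Turing machine accept $\mathcal L$ in time $U=\exp_{d-1}(|w|^c+c)$, with $c\ge1$. Let $\varphi$ be its Cook–Levin formula on $w$, in 3-CNF. Variables and clauses are indexed by a time, a tape cell and a bounded amount of further data, so there are $U^{O(1)}$ of them.

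Given $w$, $d$, $\ell$ and a number $j$ in binary, a halting deterministic one-tape machine computes the $\ell$-th literal of clause $j$ in space $S=O(\log U+\log(j+2))$. It therefore takes $2^{O(S)}$ steps.

A counter machine simulates this machine in the usual way [9]. Two counters hold the tape on either side of the head. A third is used to multiply and divide by the alphabet size. The remaining counter holds the input $j$ and the output $v$. Each simulated step, each conversion between a counter value and its digits, and the final clearing of the work counters take $2^{O(S)}$ steps. Writing $w$ and $d$ onto the tape needs $O(|w|+d)$ instructions.

On actual clause numbers, the total time is $U^{O(1)}\le\exp_{d-1}(q(|w|))$ for a suitable polynomial $q$. The implied constants, and hence $q$, depend on the Turing machine and on $c$, but not on $d$. ∎
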